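# When Does Better Fidelity Force Worse Decisions in Vector Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At one bit per coordinate, the best possible code for unit vectors has mean squared error 0.25, and the rotated sign code has 0.36. We prove that every code near the first value is far worse than the sign code at ordering close neighbours, whatever rule reads it. More generally, we determine the trade-off between fidelity and decisions up to absolute constants. Let a code in dimension $D$ have distortion $\Delta$ and length $S$ above Shannon's bound. For neighbours at angle $r\lesssim\sqrt\Delta$ with relative margin $\gamma$, the best achievable flip probability is $\exp[-\Theta(\gamma^2K)]$. Here $K=S+Dr^2/\Delta$ when the query is exact, and $K=S+Dr^4/\Delta^2$ when it is coded. Different distance scales must share the surplus $S$. The conflict survives adaptive search: there are data sets on which Vamana over sign codes does $n^{\eta}$ work, while any index built from near-optimal codes of the same length must read $n^{1-\eta}$ exact vectors. The exact-query obstruction extends to codes trained on any mixture of Gaussian neighbourhoods.

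## 1 Introduction

Quantizers for vector search are usually designed and compared by their fidelity, measured as reconstruction error or as correlation with exact distances. Xiao and Cao (2026) found that this can mislead. Rotating Cohere embeddings before two-bit coding raised the distance rank correlation from 0.747 to 0.907. It also raised the rate of wrong nearest-neighbour comparisons from 5.83% to 8.81%. They named the effect the *rotation paradox* and analysed it through the margins and errors of a given code.

Their analysis leaves a design question open. The conflict might be a defect of particular codes, one that a good enough quantizer would remove. We show that approaching optimal fidelity forces it. The governing quantity is the *surplus* of a code, its length beyond Shannon's minimum for its distortion. Below the scale of the quantization error, accurate comparisons must be paid for out of this surplus. Improving fidelity at a fixed length uses the surplus up.

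The paper answers three questions.

1. **What does fidelity cost a comparison?** (Sections 3 and 4) We give matching bounds on the flip probability over all codes and decision rules, simultaneously at every distance scale (Theorem 1).
2. **When does a whole index fail?** (Section 5) Neighbour lists computed from codes lose their recall at a data-set size set by the same exponent (Proposition 8). Better fidelity can turn fast graph search into an almost linear scan (Theorem 9).
3. **Does training on the data help?** (Section 6) A code near the rate–distortion function of its own data distribution meets the same obstruction for exact queries (Theorem 10).

*Contributions.*

- A fidelity–decision frontier that is tight, up to absolute constants, in dimension, distortion, surplus, scale and margin.
- An information inequality behind it. What a code shares with a nearby exact vector is bounded by the height of one increasing curve. What it shares with a nearby *code* is bounded by the rise of that curve (Lemma 5).
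- An end-to-end separation for adaptive search, and a converse for trained codes.

The results are theoretical and the constants are not optimized. They do not identify the cause of the Cohere measurement, whose codes are not near Shannon's bound.

## 2 Setting

A code is described by its distortion and surplus, and a comparison by its scale and margin. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 Codes and Their Surplus

A *code* has a random seed $\omega$, an encoder $Q=Q_\omega$ from the unit sphere of $\mathbb R^D$ to $\{0,1\}^B$, and a reconstruction $\hat x$ computed from $(\omega,Q(x))$. The maps need only be measurable. The *distortion* is $\mathbb E|x-\hat x|^2$ for $x$ uniform on the sphere. A **$(\Delta,S)$-code** has distortion at most $\Delta$ and length
$$B\ln2\le\frac{D-1}{2}\ln\frac1\Delta+S.$$
The first term is Shannon's minimum, up to $O(\ln D)$. We call $S$ the *surplus* and $\sqrt\Delta$ the *noise radius*.

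The *fidelity* $\rho(Q)$ is the largest Pearson correlation between $\langle x,y\rangle$ and a function of $(\omega,Q(x),Q(y))$, for independent uniform $x,y$. The *rotated sign code* stores the $D$ coordinate signs after a Haar-random rotation.

### 2.2 Decisions

A *scale* is a number $r\in\{2^{-2},2^{-3},\dots\}$. Unit vectors $(q,x,y)$ form a *comparison at scale $r$ with margin $\gamma$* if the smaller of the angles $\angle(q,x),\angle(q,y)$ lies in $[r/2,r]$ and the larger is at least $1+\gamma$ times the smaller.

A *rule* must name the nearer candidate. It knows $r$, $\gamma$, $\omega$, $Q(x)$ and $Q(y)$. It also sees one of the following.

- **Exact query ($k=1$).** The vector $q$ itself, as in asymmetric scoring.
- **Coded query ($k=2$).** Only $Q(q)$. This is the situation when a graph is built from stored codes. It includes the Vamana pruning test with $\alpha=1$.

A wrong answer is a *flip*. Let $\mathrm{flip}_k(r,\gamma)$ be the infimum over rules of the largest flip probability over such comparisons. It is nonincreasing in $\gamma$, and $\mathrm{flip}_2\ge\mathrm{flip}_1$.

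### 2.3 What Is Random

Flip probabilities are over the seed, which is independent of the vectors. Outside Section 6, the code is not fitted to the data. Gaussian vectors enter Sections 4 and 5 as a means of constructing hard instances.

## 3 What Does Fidelity Cost a Comparison?

The best flip exponent is the sum of a part that comes with the distortion and a part bought with surplus.

### 3.1 The Frontier

An *allocation* is a family of numbers $S_r\ge0$, one for each scale, with $\sum_rS_r\le S$. It defines
$$K_k(r)=S_r+D\min\left\{\frac{r^2}{\Delta},\Big(\frac{r^2}{\Delta}\Big)^{k}\right\}.$$

**Theorem 1 (Fidelity–decision frontier).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose*
$$D\ge C_0,\qquad 2^{-D}\le\Delta\le\tfrac12,\qquad C_0\ln D\le S\le c_0D.\tag{1}$$
*Each bound below holds simultaneously for both $k$, all scales $r$, and all $0<\gamma\le\min\{1,c_0\sqrt\Delta/r\}$.*

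*(a) Every $(\Delta,S)$-code has an allocation for which*
$$\mathrm{flip}_k(r,\gamma)\ge c\exp[-C\gamma^2K_k(r)].$$

*(b) For every allocation there is a $(\Delta,S)$-code with*
$$\mathrm{flip}_k(r,\gamma)\le C\exp[-c\gamma^2K_k(r)].$$

Section 4 proves (a), and Appendix A proves (b). Some restriction on $\gamma$ is needed, since a code whose error never exceeds $\sqrt\Delta$ makes no flips once $\gamma r\ge C\sqrt\Delta$.

Above the noise radius, $K_k(r)$ has order $Dr^2/\Delta$, and distortion determines the best exponent. Below it, the contribution of distortion decays like $r^2$ for search and like $r^4$ for construction, so the surplus takes over. At fixed length, lowering $\Delta$ by a factor $1-\varepsilon$ barely changes the second term of $K_k$, but removes about $\varepsilon D/2$ from $S$.

### 3.2 The Paradox at One Bit

As $D\to\infty$, the best $D$-bit codes have distortion $1/4$ and fidelity $3/4$. The rotated sign code has distortion $1-2/\pi\approx0.36$ and fidelity $2/\pi\approx0.64$.

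**Corollary 2 (The paradox is unavoidable).** *Let $C(\ln D)/D\le\varepsilon\le c$, $r\le c$ and $0<\gamma\le1$. Every $D$-bit code with distortion at most $1/4+\varepsilon$, or with fidelity at least $3/4-\varepsilon$, satisfies*
$$\mathrm{flip}_k(r,\gamma)\ge c\,e^{-C\gamma^2D(\varepsilon+r^{2k})},\qquad \mathrm{flip}_1(r,\gamma)\ge\tfrac12-C\gamma\sqrt{D(\varepsilon+r^2)}-Ce^{-c\gamma^2D}.$$
*The rotated sign code satisfies $\mathrm{flip}_2(r,\gamma)\le Ce^{-c\gamma^2Dr}$.*

The proof is in Appendix B. For example, let $r\to0$ with $\varepsilon=r^2$ and $\gamma^2=1/(Dr^{3/2})$. The sign code's flip probability tends to zero even with a coded query. Every code within $\varepsilon$ of the best fidelity is asymptotically no better than a coin, even with an exact query.

| $D$-bit code | Distortion | Exact query | Coded query |
|---|---|---|---|
| Any code attaining Shannon's bound | $1/4$ | $O(r^2)$ | $O(r^4)$ |
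| Rotated sign code | $1-2/\pi$ | $\Omega(r)$ | $\Omega(r)$ |
| Best code for scale $r$ | $1/4+\varepsilon$ | $\Theta(\varepsilon+r^2)$ | $\Theta(\varepsilon+r^4)$ |

*Table 1: Flip exponents divided by $\gamma^2D$, for fixed small $r$ and $\varepsilon$ as $D\to\infty$.*

## 4 Where the Surplus Goes

Revealing a vector gradually shows how much of its code is spent at each scale, and low distortion fixes almost all of this spending.

### 4.1 The Information Profile of a Code

Let $(X_t)_{0\le t\le1}$ be standard Brownian motion in $\mathbb R^D$, independent of $\omega$. Put $\mathcal F_t=\sigma(\omega,X_s:s\le t)$. The next lemma is a standard form of de Bruijn's identity.

**Lemma 3.** *Let $V$ be a finite-valued function of $\omega$, $X_T$ and independent randomness. Put $v_t=\mathbb E[X_T-X_t\mid\mathcal F_t,V]/(T-t)$. Then, for $t_0\le t_1\le T$,*
$$H(V\mid\mathcal F_{t_0})-H(V\mid\mathcal F_{t_1})=\frac12\int_{t_0}^{t_1}\mathbb E|v_t|^2\,dt.$$

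*Proof.* Fix $\omega$ and write $\mathbb P(V=z\mid\mathcal F_t)=p_z(t,X_t)$. For $t<T$, each $p_z$ that is not identically zero is smooth and positive. It solves the backward heat equation and satisfies $|\nabla p_z|^2\le p_z/(T-t)$. Differentiating the heat kernel gives $v_t=\nabla\ln p_V(t,X_t)$.

By Itô's formula, $p_z\ln p_z$ has drift $|\nabla p_z|^2/(2p_z)$. Its martingale part has a bounded integrand away from $T$. Sum over $z$ and take expectations. The case $t_1=T$ follows by martingale convergence. ∎

Fix a $(\Delta,S)$-code satisfying (1), and apply it to $x=X_1/|X_1|$. Let $\hat R$ be $\min\{|X_1|,D\}$ rounded down to a multiple of $\sqrt{\Delta/D}$. Define
$$U=(Q(x),\hat R),\qquad u_t=\frac{\mathbb E[X_1-X_t\mid\mathcal F_t,U]}{1-t},\qquad J(t)=\mathbb E|u_t|^2.$$
We call $J$ the *information profile*. For $t\le s$, the Brownian bridge identity reads
$$\mathbb E[X_s-X_t\mid\mathcal F_t,X_1]=\frac{s-t}{1-t}(X_1-X_t).\tag{2}$$
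It makes $u_t$ a martingale in the filtration generated by $\mathcal F_t$ and $U$. Hence $J$ is nondecreasing, and
$$\mathbb E[u_t\mid\mathcal F_t]=0,\qquad \mathbb E|u_s-u_t|^2=J(s)-J(t).\tag{3}$$

The reference profile is
$$J_*(t)=\frac{aD}{1-at},\qquad 1-a=\Delta(1+2/D)^2.$$
On $[0,1]$ it satisfies $J_*\le D/\Delta$ and $J_*'\le D/\Delta^2$.

**Lemma 4 (Distortion fixes the profile).** *We have $J\ge J_*$ and*
$$\frac12\int_0^1(J-J_*)\,dt\le2S.\tag{4}$$
*Moreover, there is an allocation such that, at every scale,*
$$J(1-r^2/8)\le J_*(1)+43S_r/r^2.\tag{5}$$

*Proof.* Gaussian concentration and $\Delta\ge2^{-D}$ show that $|X_1|-\hat R$ has $L^2$ norm at most $2\sqrt{\Delta/D}$. The length $|X_1|$ is independent of $(x,\omega)$, so
$$\|X_1-\hat R\hat x\|_{L^2}\le2\sqrt{\Delta/D}+\sqrt{D\Delta}=\sqrt{D(1-a)}.$$
Since $u_0$ is the best estimate of $X_1$ from $(\omega,U)$, we get $a_0:=J(0)/D\ge a$.

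By (2), $\mathbb E\langle u_0,X_t\rangle=ta_0D$. With (3) and the martingale property, this gives
$$\mathbb E\langle u_t,u_0-a_0X_t\rangle=a_0D,\qquad \mathbb E|u_0-a_0X_t|^2=a_0D(1-a_0t).$$
Cauchy–Schwarz yields $J(t)\ge a_0D/(1-a_0t)\ge J_*(t)$.

The variable $\hat R$ takes at most $D^2/\sqrt\Delta$ values. By Lemma 3,
$$\frac12\int_0^1J=H(U\mid\omega)\le\frac D2\ln\frac1\Delta+S+2\ln D.$$
On the other hand, $\frac12\int_0^1J_*=\frac D2\ln\frac1{1-a}\ge\frac D2\ln\frac1\Delta-2$. This proves (4).

The intervals $I_r=[1-r^2/8,\,1-r^2/32)$ are disjoint, so $S_r=\frac14\int_{I_r}(J-J_*)$ is an allocation. Finally, $J(1-r^2/8)$ is at most the average of $J$ over $I_r$, which gives (5). ∎

### 4.2 What Nearby Vectors Share

Paths *branch at time $t$* if they agree until $t$ and then continue independently. Their endpoints have correlation $t$. Let $X^1,X^2,X^3$ branch at $t_1$, and let $U^1,U^2,U^3$ be their codes under one seed. For $t\le t_1$, $\mathcal F_t$ refers to the common path.

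**Lemma 5 (Height and rise).** *Let $t_0<t_1<t_2<1$ and $h=t_1-t_0$. Then*
$$I(U^1;X^2_1,X^3_1\mid\mathcal F_{t_0})\le\frac{h^2}{1-t_0}\,J(t_2),\tag{6}$$
$$I(U^1;U^2,U^3\mid\mathcal F_{t_0})\le\frac{3h^2}{2(t_2-t_1)}\,\big[J(t_2)-J(t_0)\big].\tag{7}$$

*Proof of (6).* Put $\delta=1-t_0$ and $\xi_i=X^i_1-X_{t_0}$. The regression of $\xi_1$ on $(\xi_2,\xi_3)$ is $h(\xi_2+\xi_3)/(\delta+h)$. Its variance per coordinate is $\tau=2h^2/(\delta+h)\le h$, and its residual is independent of $(\xi_2,\xi_3)$. Seeing the other two endpoints is therefore equivalent to seeing a further time $\tau$ of the first path. By Lemma 3,
$$I(U^1;X^2_1,X^3_1\mid\mathcal F_{t_0})=\frac12\int_{t_0}^{t_0+\tau}J.\tag{8}$$
Monotonicity of $J$ gives (6).

*Proof of (7).* Let $V=(U^1,U^2,U^3)$ and
$$\Phi(t)=\sum_iH(U^i\mid\mathcal F_t)-H(V\mid\mathcal F_t).$$
The left side of (7) is at most $\Phi(t_0)$. Conditional independence gives $\Phi(t_1)=0$. Apply Lemma 3 to each $U^i$ with $T=1$, and to $V$ with $T=t_1$:
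$$\Phi(t_0)=\frac12\int_{t_0}^{t_1}\big(3J(t)-\mathbb E|v_t|^2\big)\,dt.$$

Let $u^i_t$ be the process $u_t$ for path $i$. By (2), $\mathbb E[v_t\mid\mathcal F_t,U^i]=u^i_t$, so $\mathbb E\langle v_t,u^i_t\rangle=J(t)$. Expanding $\mathbb E|v_t-\sum_iu^i_t|^2\ge0$ gives
$$3J(t)-\mathbb E|v_t|^2\le6\,\mathbb E\langle u^1_t,u^2_t\rangle.$$

For a single path, put $\varphi_t(s)=\mathbb E\big|\mathbb E[u_t\mid\mathcal F_s]\big|^2$. Conditional independence at $t_1$ gives $\mathbb E\langle u^1_t,u^2_t\rangle=\varphi_t(t_1)$. Given $\mathcal F_t$, expand $u_t$ in Hermite polynomials of $(X_1-X_t)/\sqrt{1-t}$. The constant term vanishes by (3), so
$$\varphi_t(s)=\sum_{l\ge1}b_l\Big(\frac{s-t}{1-t}\Big)^l,\qquad b_l\ge0.$$
Thus $\varphi_t(s)/(s-t)$ is nondecreasing in $s$.

Also by (3), $\mathbb E[u_t\mid\mathcal F_{t_2}]=\mathbb E[u_t-u_{t_2}\mid\mathcal F_{t_2}]$, so $\varphi_t(t_2)\le J(t_2)-J(t)$. Together these facts give
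$$\varphi_t(t_1)\le\frac{t_1-t}{t_2-t_1}\big[J(t_2)-J(t_0)\big].$$
Integrating $3\varphi_t(t_1)$ over $[t_0,t_1]$ proves (7). ∎

The reference profile is almost flat below the noise radius. Its small rise accounts for the extra factor $r^2/\Delta$ when the query is coded.

### 4.3 From Information to Flips

We use the following elementary fact, proved in Appendix C.

**Lemma 6 (Angles concentrate).** *Let two standard Gaussian vectors in $\mathbb R^D$ have correlation $\cos\theta$, with $0<\theta\le\pi/2$. Their angle $\psi$ satisfies $\mathbb P(|\psi-\theta|>\eta\theta)\le Ce^{-c\eta^2D}$ for $0<\eta\le1$.*

Let $r^2\le\Delta$ and $\gamma\le1$. Set
$$\theta_1=r/\sqrt2,\quad\theta_0=(1+\gamma)^2\theta_1,\quad t_0=\cos\theta_0,\quad t_1=\cos\theta_1,\quad t_2=1-r^2/8.\tag{9}$$
Then $h\le4\gamma r^2$ and $r^2/5\le1-t_1\le1-t_0\le4r^2$. Lemma 4 gives
$$J(t_2)\le\frac{43S_r}{r^2}+\frac D\Delta,\qquad J(t_2)-J(t_0)\le\frac{43S_r}{r^2}+\frac{4r^2D}{\Delta^2}.$$
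Write $\mathcal I_1$ and $\mathcal I_2$ for the left sides of (6) and (7). We obtain
$$\mathcal I_k\le C\gamma^2K_k(r).\tag{10}$$

Take $q,x,y$ to be normalized endpoints of three paths, under two laws. Under $P_*$, all three branch at $t_1$. Any rule names one of the candidates with $P_*$-probability at least $1/2$; by symmetry suppose it is $y$. Under $P$, the paths of $q$ and $x$ still branch at $t_1$, but the path of $y$ leaves them at $t_0$.

By Lemma 6 with $\eta=\gamma/5$, under $P$ the triple is a comparison at scale $r$ with margin $\gamma$ and nearer candidate $x$, except with probability $Ce^{-c\gamma^2D}$.

Given $\mathcal F_{t_0}$, passing from $P_*$ to $P$ makes the code of $y$ independent of the rule's other inputs and preserves both conditional marginals. On the rule's inputs, therefore, $\mathrm{KL}(P_*\|P)\le\mathcal I_k$. Data processing and Pinsker's inequality give
$$P(\text{the rule names }y)\ge\max\Big\{\tfrac14e^{-2\mathcal I_k},\ \tfrac12-\sqrt{\mathcal I_k/2}\Big\}.\tag{11}$$
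Hence, for absolute constants $C_1\ge1$ and $c_1>0$,
$$\mathrm{flip}_k(r,\gamma)\ge\tfrac14e^{-C_1\gamma^2K_k(r)}-C_1e^{-c_1\gamma^2D}.\tag{12}$$

Large scales need a variant in which the candidates are much closer to each other than to the query. Appendix C proves it, and we choose $C_1,c_1$ to serve both bounds.

**Lemma 7 (Distant queries).** *If $s\le r/10$ is a scale and $g=5\gamma r/s\le1/2$, then*
$$\mathrm{flip}_1(r,\gamma)\ge\tfrac14e^{-C_1g^2K_1(s)}-C_1e^{-c_1g^2D}.$$

*Proof of Theorem 1(a).* Put $c_2=\min\{1,c_1/(4C_1)\}$ and take $c_0\le c_2$.

Suppose $r^2\le c_2\Delta$. Then $C_1K_k(r)\le c_1D/2$. For $\gamma\ge\gamma_0:=\sqrt{2\ln(8C_1)/(c_1D)}$, the second term of (12) is at most half the first. For $\gamma<\gamma_0$, monotonicity gives $\mathrm{flip}_k(r,\gamma)\ge\mathrm{flip}_k(r,\gamma_0)\ge1/(64C_1)$.

Suppose $r^2>c_2\Delta$. Let $s$ be the largest scale with $s^2\le c_2\Delta/100$. Then $c\sqrt\Delta\le s\le r/10$, and $g\le1/2$ if $c_0$ is small enough. Applying the preceding paragraph's argument to Lemma 7 gives
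$$\mathrm{flip}_1(r,\gamma)\ge ce^{-Cg^2D}\ge ce^{-C\gamma^2Dr^2/\Delta}.$$
This suffices, because $\mathrm{flip}_2\ge\mathrm{flip}_1$ and $K_k(r)\ge c_2Dr^2/\Delta$. ∎

## 5 When Does a Whole Index Fail?

Pooling all the codes does not remove the obstruction, and neither does adaptive access to exact vectors.

### 5.1 Neighbour Lists

Call a data set *separated* if each point's nearest neighbour is at an angle in $[r/2,r]$ and every other point is at least $1+\gamma$ times as far. A procedure gives each point a list of $\ell$ candidates. It may use all the codes and, when $k=1$, that point's exact vector. Its *recall* is the fraction of lists that contain the nearest neighbour.

**Proposition 8 (Size threshold).** *Assume (1), $r\le c_0\sqrt\Delta$ and $\gamma\le1$. Put $K=S+D(r^2/\Delta)^k$.*

*(a) Some $(\Delta,S)$-code has recall one with $\ell=1$ on any given separated set of $2n$ points, with probability at least $1-Cn^2e^{-c\gamma^2K}$.*

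*(b) There is a random set of $2n$ points, separated with probability at least $1-Cn^2e^{-c\gamma^2D}$, on which every $(\Delta,S)$-code and every procedure with $\ell<n$ has expected recall at most $(C\gamma^2K+2)/\ln(n/\ell)$.*

*Proof.* Part (a) follows from Theorem 1(b) with $S_r=S$ and a union bound.

For (b), use the times (9). Let $n$ paths branch at $t_0$, and split each into a left and a right path at $t_1$. Label the right points by a uniform permutation $\pi$. Lemma 6 gives separation.

Let $\mathcal D$ consist of all the codes and, if $k=1$, all the exact left points. Given $\pi$ and $\mathcal F_{t_0}$, the $n$ pairs are independent. Compare the law of $\mathcal D$ with the product of its one-point marginals given $\mathcal F_{t_0}$, which does not depend on $\pi$. This gives $I(\pi;\mathcal D\mid\mathcal F_{t_0})\le n\mathcal I_k$.

If left point $i$ lists its partner with probability $p_i$, then
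$$\ln n!-n\mathcal I_k\le\sum_iH(\pi(i)\mid\mathcal D,\mathcal F_{t_0})\le\sum_i\big[\ln2+\ln n-p_i\ln(n/\ell)\big].$$
Since $\ln n!\ge n\ln n-n$, the average $p_i$ is at most $(\mathcal I_k+1+\ln 2)/\ln(n/\ell)$. The right points are symmetric, and (10) finishes the proof. Recall is counted here against the planted partners, which are the nearest neighbours whenever the set is separated. ∎

For $1\ll\gamma^2K\ll\gamma^2D$, short lists thus stop working when $\ln n$ reaches order $\gamma^2K$.

### 5.2 Adaptive Search

We use the Vamana graph (Subramanya et al., 2019) with full candidate lists, $\alpha=2$ and no degree cap. To link a point $p$, it scans the other points in order of distance. It keeps $x$ unless some kept $y$ satisfies $d(p,x)\ge2d(y,x)$.

**Theorem 9 (Fidelity can force a scan).** *For every $\eta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for all large $D$. There is a random instance, consisting of $n=e^{\Theta_\eta(D)}$ labelled unit vectors and a query, with two properties.*

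*(a) Build and greedily search the Vamana graph using only Hamming distances between rotated sign codes. With probability at least $1-\eta$, the search returns the nearest neighbour from any entry point after scoring at most $n^\eta$ codes.*

*(b) Take any $D$-bit code with distortion at most $1/4+\varepsilon$ or fidelity at least $3/4-\varepsilon$. An algorithm that reads the exact query, all the codes, and at most $n^{1-\eta}$ adaptively chosen exact vectors returns the nearest neighbour with probability at most $\eta$.*

Part (b) covers every graph built from the codes and every beam width, even when the search uses exact distances.

*Proof.* Let $L=\lceil2/\eta\rceil$ and $\theta_l=r8^{-l}$, where $r$ will be small. Start with one Brownian path. At each time $\cos\theta_l$, $0\le l<L$, split every path into $b$ paths. The data are the $n=b^L$ normalized endpoints, labelled uniformly at random. The query branches at time $\cos\theta_L$ from a uniformly chosen *target*.

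Two points have *level* $l$ if they branch at time $\cos\theta_l$. Their sign codes then differ in $\mathrm{Bin}(D,\theta_l/\pi)$ places. Take $b=\lfloor\exp(c\theta_LD/L)\rfloor$. By Lemma 6, Chernoff's bound and a union bound, with probability $1-o(1)$ every angle is within 10% of $\theta_l$ and every Hamming distance is within 10% of $D\theta_l/\pi$. On this event the target is the nearest neighbour.

(a) The points other than $p$ form $L(b-1)$ subtrees hanging from the path of $p$. If $x,y$ lie in the same subtree, then $d(p,x)\ge6d(y,x)$. Otherwise the level of $(y,x)$ is at most that of $(p,x)$, so $2d(y,x)>d(p,x)$. Hence $p$ keeps exactly one point from each subtree.

Every point other than the target therefore has a neighbour of higher level with the query. Each greedy move raises the level, so the search reaches the target within $L$ moves. It scores at most $(L+1)Lb\le n^\eta$ codes.

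(b) By Appendix B, the code is a $(\Delta,S)$-code with $1/4\le\Delta\le1/2$ and $S=C\varepsilon D$. Take $\varepsilon=r^2$ and $t_0=\cos r$. Lemma 3 and (4) give
$$H(U\mid\mathcal F_{t_0})=\frac12\int_{t_0}^1J\le2S+\frac{(1-t_0)D}{2\Delta}\le Cr^2D.$$
Since $\ln n\ge cr8^{-L}D$, this is at most $(\eta^2/8)\ln n$ for small $r$.

Let $m$ be the number of data points that share the target's code. Then $\mathbb E\ln(n/m)$ is the expected entropy of the empirical distribution of the codes. By concavity it is at most $H(U\mid\mathcal F_{t_0})$. Markov's inequality gives $m\ge n^{1-\eta/2}$ with probability at least $1-\eta/4$.

Condition on the seed, the query, the unlabelled tree and the labelled codes. The $m$ points are still assigned to their $m$ labels uniformly. Opening $T$ vectors and then naming a label therefore finds the target with probability at most $(T+1)/m$. The total success probability is at most $\eta/4+2n^{-\eta/2}+o(1)\le\eta$. ∎

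## 6 Does Training on the Data Help?

A code trained for low distortion also retains little information within a neighbourhood, however the neighbourhoods are arranged.

Let $X$ be any random vector in $\mathbb R^D$ with finite second moment. Its rate–distortion function is
$$R_X(\Delta)=\inf\{I(X;Y):\mathbb E|X-Y|^2\le\Delta\}.$$
Let a random variable $Z$ specify the neighbourhood of $X$, and put $\mu=\mathbb E[X\mid Z]$. We say that the neighbourhoods have *radius $r$* if, almost surely,
$$\mathbb E\big[e^{\langle\lambda,X-\mu\rangle}\mid Z\big]\le e^{r^2|\lambda|^2/(2D)}\qquad\text{for all }\lambda\in\mathbb R^D.$$
The code now acts on $\mathbb R^D$ and may depend on the law of $(X,Z)$ in any way.

**Theorem 10 (Trained codes).** *Suppose the neighbourhoods have radius $r$, the code has $\mathbb E|X-\hat X|^2\le\Delta$, and $B\ln2\le R_X(\Delta)+S$. Then*
$$H(Q(X)\mid Z,\omega)\le2S+2Dr^2/\Delta.\tag{13}$$

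*Suppose further that $X$ given $Z$ is $\mathcal N(\mu,r^2I/D)$. Draw $q,x,y$ from one neighbourhood, with $q$ and $x$ having conditional correlation $g\in(0,1/2]$ and $y$ conditionally independent of both. Every rule that sees $q$ and the two candidate codes in random order names $y$ with probability at least*
$$\tfrac18\exp\big[-8g^2(S+Dr^2/\Delta)\big].$$

Here $x$ is the nearer candidate except with probability $Ce^{-cg^2D}$. Any $m\le D$ of the parity bits in Appendix A.2 reduce the probability of naming $y$ to $Ce^{-cg^2m}$, so the dependence on $S$ cannot be improved beyond a constant.

*Proof.* Put $W=(\omega,Q(X))$, and let $H$ be the left side of (13). Then
$$H=I(W;X\mid Z)=I(W;X)-I(W;Z).$$
Let $X'$ be a fresh draw from the neighbourhood $Z$, and put $\Delta'=\mathbb E|X'-\hat X|^2$. By data processing, $I(W;Z)\ge I(\hat X;X')$. If $\Delta'\le\Delta$, this is at least $R_X(\Delta)$, and $H\le S$.

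Otherwise let $\beta=1-\Delta/\Delta'$ and $Y=\hat X+\beta(X'-\hat X)+N$. Here $N$ is independent Gaussian noise of variance $\beta(1-\beta)\Delta'/D$ per coordinate. Then $\mathbb E|X'-Y|^2=\Delta$. The Gaussian channel capacity bound gives $I(X';Y\mid\hat X)\le\frac D2\ln(\Delta'/\Delta)$. Hence $R_X(\Delta)\le I(\hat X;X')+\frac D2\ln(\Delta'/\Delta)$, and
$$H\le S+\frac D2\ln\frac{\Delta'}\Delta\le S+\frac D2\cdot\frac{\Delta'-\Delta}{\sqrt{\Delta\Delta'}}.\tag{14}$$

The Donsker–Varadhan inequality with linear test functions gives
$$\mathbb E\big|\mathbb E[X-\mu\mid Z,W]\big|^2\le2r^2H/D.$$
Also $\mathbb E|\hat X-\mu|^2\le\Delta'$. Therefore
$$\Delta'-\Delta\le\Delta'-\mathbb E|X-\hat X|^2=2\,\mathbb E\langle X-\mu,\hat X-\mu\rangle\le2\sqrt{2r^2H\Delta'/D}.$$
Substituting in (14) gives $H\le S+\sqrt{2HDr^2/\Delta}\le S+H/2+Dr^2/\Delta$. This proves (13).

For the second claim, include $Z$ in the seed and write $X=\mu+rX_1/\sqrt D$. Let $J$ be the profile of $U=Q(X)$. It is nondecreasing, and $\frac12\int_0^1J=H$. Identity (8), with $t_0=0$ and $t_1=g$, gives $\mathcal I_1\le\tau H\le2g^2H$. Apply (11). The random order of the candidates costs a factor $1/2$. ∎

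## 7 Practical Guidance

The constants do not give numerical thresholds, but the frontier suggests three design rules.

1. **Compare neighbour distances with the noise radius.** Distortion is a sound guide above that radius. Well below it, a gain in fidelity at fixed length can cost decisions.
2. **Keep one endpoint exact during construction.** For a code with little surplus, this improves the attainable exponent from order $r^4/\Delta^2$ to order $r^2/\Delta$.
3. **Reserve bits for the scales that occur.** Parity bits can be appended to any code, and they use surplus optimally up to a constant. Protecting $L$ scales equally leaves $S/L$ for each.

## 8 Related Work

*Quantization for search.* RaBitQ (Gao and Long, 2024) and TurboQuant (Zandieh et al., 2025) give error guarantees of optimal order. ScaNN (Guo et al., 2020) replaces squared error by a score-aware loss. Ordentlich and Polyanskiy (2024) determine the best mean squared error for inner products of independent Gaussian vectors. The value $3/4$ and the spectral argument that Appendix B adapts are theirs. Xiao and Cao (2026) introduced the rotation paradox and the decision-level question. Their bounds take the errors of a code as given, whereas Theorem 1 ranges over all codes.

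*Bit complexity of comparisons.* Kushilevitz, Ostrovsky and Rabani (2000) use sketches tuned to a distance scale. Our parity bits are those of Boufounos (2012). Alon and Klartag (2017) and Pagh and Sivertsen (2020) give tight length bounds for inner products, and Kane, Nelson and Woodruff (2010) show that sketching costs add over scales. Hadar et al. (2019) obtain local lower bounds for correlation estimation by conditioning on common randomness, as Section 4.3 does. These bounds concern total length. Theorem 1 shows that, below the noise radius, the budget is the surplus plus an explicit term that vanishes with $r$.

*Identification and side information.* Ingber and Weissman (2013) show that certain schemes based on lossy compression are suboptimal for similarity identification. Tuncel and Gündüz (2014) study identification together with reconstruction. Westover and O'Sullivan (2008) and Dikshtein, Ordentlich and Shamai (2022) study the information between two codes under rate constraints alone. For Gaussian data, a local entropy bound like (13) is of the type found by Heegard and Berger (1985). We know of no earlier bound like (7) in terms of the rise of the profile.

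*Tools.* Lemma 3 and the process $u_t$ are classical (Föllmer, 1985; Guo, Shamai and Verdú, 2005; Lehec, 2013). Lemma 4 parallels the rigidity of estimation-error curves of good channel codes (Bustin and Shamai, 2013). The base code in Appendix A is a random spherical code (Sakrison, 1968). The contrast between $r$ and $r^2$ mirrors that between hyperplane and ball-based hashing (Charikar, 2002; Andoni and Indyk, 2006). There, low local entropy is an advantage (Panigrahy, 2006). Theorem 9(a) uses the form of Vamana analysed by Indyk and Xu (2023).

## 9 Conclusion

Fidelity and decisions compete for the same bits. Above the noise radius, the best flip exponent is set by distortion. Below it, the contribution of distortion vanishes like $r^2$ for exact queries and $r^4$ for coded ones, and anything more must come from surplus. Near-optimal fidelity can therefore force poor comparisons, poor neighbour lists and almost linear search.

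*Open directions.* The sharp constants in Theorem 1 remain open, as does the frontier for pruning with $\alpha>1$. Our base code takes exponential time to encode, so an efficient code on the whole frontier is also missing. For trained codes, we do not know which distributions obey the $r^4$ law.

## Appendix A: Proof of Theorem 1(b)

The code concatenates a base code, which supplies the second term of $K_k$, with parity bits, which supply the first. Each comparison uses the part with the larger exponent.

### A.1 The Base Code

Put $\kappa=\sqrt{1-\Delta(1-1/D)}\ge1/\sqrt2$. The *band* of $x$ is the set of unit vectors $z$ with $\kappa\le\langle z,x\rangle\le\kappa+\Delta/D$. For uniform $z$, the density of $\langle z,x\rangle$ at $u$ is at least $\frac12(1-u^2)^{(D-3)/2}$. On the band, $1-u^2\ge\Delta(1-4/D)$. The band therefore has measure
$$\beta\ge c\,\Delta^{(D-1)/2}/D.$$

The seed lists $\lceil D/\beta\rceil$ independent uniform codewords. Encode $x$ by the index of the first codeword $z(x)$ in its band, or by index 1 if there is none. Put $\hat x=\kappa z(x)$.

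The encoder fails with probability at most $e^{-D}$, so the distortion is at most $1-\kappa^2+4e^{-D}\le\Delta$. The surplus is at most $2\ln D+C\le S/2$.

For the analysis, extend the list to an infinite one. This changes a flip probability by at most $3e^{-D}$, which is harmless because $\gamma^2r^2\le\Delta$. Now
$$z(x)=\tau_xx+\sigma_x\nu_x,\qquad|\tau_x-\kappa|\le\Delta/D,\qquad0\le\sigma_x\le\sqrt\Delta,$$
where $\nu_x$ is uniform on the unit sphere of $x^\perp$. If $p$ lies within distance $d$ of the line $\mathbb Rx$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\mathbb P(|\langle\nu_x,p\rangle|\ge u)\le2e^{-(D-1)u^2/(2d^2)}.\tag{15}$$

Let $x$ be the nearer candidate, with $\theta_x=\angle(q,x)$ and $\theta=\angle(q,y)\ge r/2$. Since $\theta-\theta_x\ge\gamma\theta/2$,
$$G:=\cos\theta_x-\cos\theta\ge c\gamma\theta^2.$$
We may assume $\gamma^2Dr^2/\Delta\ge C$, because otherwise the bound for the base code is trivial. Then $\Delta/D$ is a small fraction of $G$.

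*Exact query.* Score $x$ by $\langle q,z(x)\rangle=\tau_x\cos\theta_x+\sigma_x\langle\nu_x,q\rangle$. A flip requires the last term to exceed $cG$ in absolute value for one of the candidates. By (15) with $d=\theta$, this has probability at most $4e^{-c\gamma^2D\theta^2/\Delta}$.

*Coded query.* Score $x$ by
$$\langle z(q),z(x)\rangle=\tau_q\tau_x\cos\theta_x+\tau_x\sigma_q\langle\nu_q,x\rangle+\sigma_x\langle\nu_x,z(q)\rangle.$$
A flip requires one of the last two terms, for $x$ or for $y$, to exceed $cG$ in absolute value. The vector $z(q)$ lies within $\theta+\sqrt\Delta$ of $\mathbb Rx$. If $z(q)$ and $z(x)$ were independent, (15) would bound the probability for $x$ by
$$4\exp\Big[-\frac{c\gamma^2D\theta^4}{\Delta(\theta^2+\Delta)}\Big]\le4\exp\Big[-c\gamma^2D\min\Big\{\frac{r^2}\Delta,\frac{r^4}{\Delta^2}\Big\}\Big].$$

It remains to handle the dependence. Suppose the two first hits occur at indices $i<j$, in a given order. The other $j-2$ earlier codewords must miss the band that is hit last. Since $\sum_{i<j}\beta^2(1-\beta)^{j-2}=1$, the joint law on the event of distinct indices is at most twice the product law.

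Equal indices put $z(q)$ in the band of $x$. This forces
$$\sigma_q\langle\nu_q,x\rangle\ge\kappa(1-\cos\theta_x)-\Delta/D\ge c\theta_x^2.$$
By (15) with $d=\theta_x$, that has probability at most $2e^{-cDr^2/\Delta}$. The same bounds hold for $y$.

### A.2 Parity Bits

For each scale $r$, append $m=\lfloor S_r/2\rfloor$ independent bits
$$\big\lceil\langle N,x\rangle/r+\zeta\big\rceil\bmod2,\qquad N\sim\mathcal N(0,I),\quad\zeta\sim\mathrm{Unif}[0,1].$$
Together they add at most $S/2$ to the surplus. By Lemma 3.1 of Boufounos (2012), two vectors at distance $sr$ disagree on such a bit with probability
$$F(s)=\frac12-\frac4{\pi^2}\sum_{l=1,3,5,\dots}l^{-2}e^{-\pi^2l^2s^2/2}.$$
The function $F$ is increasing, and $F'(s)\ge4se^{-\pi^2s^2/2}\ge c$ on $[0.4,2]$.

The nearer candidate has $s\in[0.4,1]$, and the farther candidate's value is larger by at least $c\gamma$. By Hoeffding's inequality, comparing Hamming distances on these bits flips with probability at most $e^{-c\gamma^2m}\le Ce^{-c\gamma^2S_r}$. ∎

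## Appendix B: Proof of Corollary 2

Near-optimal fidelity forces near-optimal distortion, which brings the code under Theorem 1.

*From fidelity to surplus.* Let $\bar x=\mathbb E[x\mid\omega,Q(x)]$ and $M=\mathbb E[\bar x\bar x^\top\mid\omega]$. The best reconstruction has distortion $\Delta_Q=1-\mathbb E\operatorname{tr}M$. The best score is $\langle\bar x,\bar y\rangle$, so
$$\rho(Q)^2=D\,\mathbb E\operatorname{tr}M^2\ge(1-\Delta_Q)^2.$$
For the sign code, $M=(\mathbb E|x_1|)^2I$, which gives the values quoted in Section 3.2.

Let $X$ be standard Gaussian with direction $x$. Put $A=(\mathbb E|X|)^2M$, and recall that $D-1\le(\mathbb E|X|)^2\le D$. For each seed, $I-A$ is the error covariance of the best estimate of $X$ from $Q(x)$. By the Gaussian maximum-entropy bound, the eigenvalues $a_i$ of $A$ satisfy $-\sum_i\ln(1-a_i)\le D\ln4$.

For $0\le a<1$,
$$a^2\le\frac9{16}+\frac7{20}\big[-\ln(1-a)-\ln4\big]+\frac1{10}\Big(a-\frac34\Big).$$
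Indeed, the right side minus the left has derivative $2(a-0.3)(a-0.75)/(1-a)$. It vanishes at $a=0.75$ and equals $0.4875-0.35\ln4>0$ at $a=0$. Averaging over eigenvalues and seeds gives
$$\rho(Q)^2-\frac2D\le\frac9{16}-\frac{\Delta_Q-1/4}{10}.$$

Thus $\rho(Q)\ge3/4-\varepsilon$ implies $\Delta_Q\le1/4+15\varepsilon+20/D$. Under either hypothesis of the corollary, the code is a $(1/4+16\varepsilon,\,C\varepsilon D)$-code. The first lower bound is Theorem 1(a). The second follows from (10) and (11).

*The sign code.* Let $H_\theta$ be the Hamming distance between the codes of two vectors at angle $\theta$. It is stochastically increasing in $\theta$, because each coordinate changes sign once along half a great circle. A Gaussian pair with correlation $\cos\theta'$ has Hamming distance $\mathrm{Bin}(D,\theta'/\pi)$. Given the pair's angle $\psi$, that distance has the law of $H_\psi$.

Let $\theta\in[r/2,r]$ be the smaller angle of the comparison, and put $m=(1+\gamma/2)\theta D/\pi$. We may assume $\gamma^2D\ge C$. Lemma 6 and monotonicity then give
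$$\mathbb P(H_\theta\ge m)\le2\,\mathbb P\big[\mathrm{Bin}(D,(1+\gamma/3)\theta/\pi)\ge m\big],$$
$$\mathbb P(H_{(1+\gamma)\theta}\le m)\le2\,\mathbb P\big[\mathrm{Bin}(D,(1+2\gamma/3)\theta/\pi)\le m\big].$$
By Chernoff's bound, each is at most $2e^{-c\gamma^2Dr}$. ∎

## Appendix C: Proofs for Section 4

Both remaining lemmas rest on concentration of Gaussian lengths.

### C.1 Proof of Lemma 6

Write the pair as $G$ and $G\cos\theta+N\sin\theta$. Split $N$ into a scalar component $N_\parallel$ along $G$ and an orthogonal part $N_\perp$. Then $\psi$ is the argument of the planar point
$$\big(|G|\cos\theta+N_\parallel\sin\theta,\ |N_\perp|\sin\theta\big)/\sqrt D.$$
Except with probability $Ce^{-c\eta^2D}$, both $|G|/\sqrt D$ and $|N_\perp|/\sqrt D$ are within $\eta/6$ of 1, and $|N_\parallel|/\sqrt D\le\eta/6$. The point then has component at least $1/2$ along $(\cos\theta,\sin\theta)$. Its perpendicular component is at most $(\eta/2)\sin\theta$ in absolute value. Hence $|\psi-\theta|\le\eta\theta$. ∎

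### C.2 Proof of Lemma 7

Put $t_0=1-s^2/4$ and $t_1=t_0+g^2s^2/4\le1-s^2/8$. Let $\mu=X_{t_0}/|X_{t_0}|$. Let $w$ be the normalized component of $X_{t_1}-X_{t_0}$ orthogonal to $\mu$. The query is
$$q=\mu\cos\theta+w\sin\theta,\qquad\theta=3r/4.$$
Under $P_*$, both candidates branch from $X$ at $t_1$. Under $P$, the candidate $x$ branches at $t_1$ and $y$ at $t_0$. Write a candidate as $\mu\cos\psi+\nu\sin\psi$, with $\nu$ a unit vector orthogonal to $\mu$. Its inner product with $q$ is
$$\cos\theta\cos\psi+\sin\theta\sin\psi\,\langle\nu,w\rangle.$$

Apply Lemma 6 in $\mathbb R^D$ and in $\mu^\perp$. Under $P$, except with probability $Ce^{-cg^2D}$:

- both angles $\psi$ are within $gs/20$ of $\arcsin(s/2)$;
- $\langle\nu_x,w\rangle\ge7g/8$ and $\langle\nu_y,w\rangle\le g/8$.

On this event $0.47s\le\sin\psi\le\psi\le0.54s$, so both candidates make an angle in $[r/2,r]$ with $q$. Moreover,
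$$\langle q,x\rangle-\langle q,y\rangle\ge0.34\,gs\sin\theta-0.054\,gs^2\ge gsr/5.$$
The two angles therefore differ by at least $gs/5=\gamma r$. The triple is a comparison at scale $r$ with margin $\gamma$.

Under $P_*$, the code $U^y$ of $y$ is conditionally independent of $q$ and the code of $x$ given $\mathcal F_{t_1}$. As in Section 4.3, on the rule's inputs,
$$\mathrm{KL}(P_*\|P)\le I(U^y;\mathcal F_{t_1}\mid\mathcal F_{t_0})=\frac12\int_{t_0}^{t_1}J\le\frac{g^2s^2}8J(1-s^2/8).$$
By (5), this is at most $Cg^2K_1(s)$. The testing argument behind (11) completes the proof. ∎
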